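Claude

*Autonomous unpublished manuscript*

*Research Article*

# Optimal Query Complexity of Viscosity Approximation for Nonexpansive Semigroups in Hilbert Spaces

Viscosity methods use an operator $G=A-\gamma f$ to select a common fixed point $x^*$ of a nonexpansive semigroup. This point is the limit of a regularizing curve $z_\lambda$. We study the accuracy attainable with $N$ calls to the semigroup, when computations with $G$ are free and the Hilbert space is separable and infinite-dimensional. If $G$ is Lipschitzian and $c$-strongly monotone and $\|Gz_\lambda\|\le M$, the minimax root-mean-square error for $z_\lambda$ is exactly $M/(c\sqrt{N+1})$. One evaluation per step, at a random time, attains this value. Access to whole orbits does not improve it, and deterministic evaluations guarantee no progress at all. The same formula holds for $x^*$, with $\|Gx^*\|\le M$, among semigroups for which a prescribed ergodic mean is always a common fixed point. We also find the optimal order for $z_\lambda$ when $f$ is Lipschitzian and $\phi$-strongly pseudocontractive, and for projecting onto the fixed point set of one nonexpansive mapping under any concave error bound $\omega(t)\ge 2t$.

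## 1. Introduction

Let $H$ be a real Hilbert space and let $\Gamma=\{T(t):t\ge0\}$ be a nonexpansive semigroup on $H$. Thus each $T(t)$ is nonexpansive, $T(0)=I$, $T(s+t)=T(s)T(t)$, and all orbits are continuous. Its set $F(\Gamma)$ of common fixed points is assumed to be nonempty.

Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $f:H\to H$ be Lipschitzian with
$$\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2-\phi(\|x-y\|)\|x-y\|.$$
We allow two cases:

(i) $\phi$ is strictly increasing, $\phi(0)=0$ and $0<\gamma\le\bar\gamma$ ($f$ is *$\phi$-strongly pseudocontractive*);

(ii) $\phi=0$ and $0<\gamma<\bar\gamma$ ($f$ is *pseudocontractive*).

In both, $G=A-\gamma f$ is Lipschitzian, $\psi(r)=(\bar\gamma-\gamma)r+\gamma\phi(r)$ is strictly increasing, and
$$\langle Gx-Gy,x-y\rangle\ge\psi(\|x-y\|)\|x-y\|. \tag{1.1}$$
Conversely, every such $G$ arises from $A=I$, $\gamma=\bar\gamma=1$ and $f=I-G$. When $\psi(r)=cr$, we call $G$ *$c$-strongly monotone*. The aim of viscosity approximation is to solve the variational inequality
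$$x^*\in F(\Gamma),\qquad \langle Gx^*,p-x^*\rangle\ge0\quad\forall p\in F(\Gamma). \tag{1.2}$$
For $Gx=x-u$, the solution is the metric projection $P_{F(\Gamma)}u$.

Following Marino and Xu [2] and S. Li et al. [3], X. Li, Huang and Kim [1] studied the processes
$$x_n=(I-\alpha_nA)\frac1{t_n}\int_0^{t_n}T(s)x_n\,ds+\alpha_n\gamma f(x_n), \tag{1.3}$$
$$x_n=(I-\alpha_nA)T(t_n)x_n+\alpha_n\gamma f(x_n). \tag{1.4}$$
Assuming in case (i) that $\phi$ is unbounded, they proved that (1.3) converges strongly to $x^*$ if $\alpha_n\to0$ and $t_n\to\infty$. They proved the same for (1.4) if $t_n\to0$, $\alpha_n/t_n\to0$ and
$$T(t)\to I\ \text{ uniformly on bounded sets as } t\to0. \tag{1.5}$$
Processes of type (1.4) go back to Suzuki [4]; see also [5]. If $-B$ is the generator of $\Gamma$, then (1.4) is a finite-difference form of
$$Gz_\lambda+\lambda Bz_\lambda\ni0, \tag{1.6}$$
with $\lambda=t_n/\alpha_n$. The curve $z_\lambda$ tends to $x^*$ as $\lambda\to\infty$. For $Gx=x-u$ it is the resolvent $(I+\lambda B)^{-1}u$.

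These theorems do not say how much work the selection requires, or whether the integrals in (1.3) are more useful than the single values in (1.4). The sharp quantitative results known to us concern residuals. For one mapping, the residual of the viscosity iteration is $O(1/N)$ [7]. Lieder [8] found the exact bound for Halpern's iteration [6], and Park and Ryu [9] proved it optimal among deterministic methods. Residual estimates for semigroups are given in [10]. A small residual, however, does not tell which fixed point is being approached. For the distance to the selected point there are metastability bounds [11], noncomputability results [12], and upper estimates under Hölder error bounds [13].

We determine the cost of selection in the following model.

**Definition 1.1.** An *$N$-round method* knows $G$ and all numerical parameters, but not $\Gamma$. In each of $N$ rounds it submits a fixed finite number of points $x$ and receives their whole orbits $t\mapsto T(t)x$. It then returns a point $v$. The submitted points and $v$ are measurable functions of a random seed and the earlier answers. A *sampling method* submits one pair $(t,x)$ per round and receives only $T(t)x$. For a single mapping $T$, the answer to $x$ is $Tx$, and $F(T)$ replaces $F(\Gamma)$ in (1.2). The *minimax error* for a class of problems is the infimum over methods of the worst root-mean-square distance from $v$ to the required point.

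This model covers every procedure that solves (1.3) or (1.4) approximately by finitely many evaluations or integrals of orbits. We introduce the sampling method
$$Ax_0=\gamma f(x_0),\qquad (I+\alpha_nA)x_n=T(\tau_n)x_{n-1}+\alpha_n\gamma f(x_n),\qquad \alpha_n=\frac1{cn}, \tag{1.7}$$
where the $\tau_n$ are independent exponential random variables with means $\lambda\alpha_n$.

For $c$-strongly monotone $G$ on a separable infinite-dimensional space, we prove that (1.7) is exactly optimal for computing $z_\lambda$, for every $N$ and without (1.5) (Theorems 3.1 and 3.2). The lower bound also applies to $x^*$, and it holds even when
$$\frac1\ell\int_\ell^{2\ell}T(t)x\,dt\in F(\Gamma)\qquad\forall x\in H \tag{1.8}$$
for a known $\ell>0$. Under (1.8), one round produces a common fixed point, yet finding the selected one to accuracy $\varepsilon$ takes of order $\varepsilon^{-2}$ rounds. Theorems 3.4, 3.5 and 3.7 treat general $\phi$, deterministic sampling, and single mappings with an error bound.

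Exponentially distributed running times are used for Hamiltonian flows in [18, 19]. Our lower bounds use the resisting oracles of Nemirovski and Yudin [15] and a version of the robust zero-chains of [16]. The factor $1/\sqrt{N+1}$ is also known to be exact for nonsmooth convex minimization [17]. The main new ingredient is a nonexpansive retraction built from one pass of a sorting algorithm. It replaces the affine shift of [9]. Affine examples cannot serve here, since for them one orbit determines the resolvent through the Laplace transform.

## 2. Preliminaries

We need two known results.

**Lemma 2.1** (see [14, Chapters III and IV]). *Every nonexpansive semigroup $\Gamma$ on $H$ is generated by $-B$ for a unique densely defined maximal monotone operator $B$. One has $F(\Gamma)=B^{-1}(0)$. For $w\in Bz$, $x\in H$ and $t\ge0$,*
$$\|T(t)z-z\|\le t\|w\|, \tag{2.1}$$
$$\|T(t)x-z\|^2+2\int_0^t\langle w,T(s)x-z\rangle\,ds\le\|x-z\|^2. \tag{2.2}$$

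**Lemma 2.2** (see [8]). *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, and let*
$$x_0=u,\qquad x_n=\frac1{n+1}u+\frac n{n+1}Tx_{n-1}. \tag{2.3}$$
*Then $\|x_n-Tx_n\|\le 2\operatorname{dist}(u,F(T))/(n+1)$.*

The next lemma follows by standard monotonicity arguments. For $\rho>0$ put
$$\kappa(\rho)=\sup_{0<s\le\rho}\frac{\psi(s)}{s}.$$
This number is positive and at most the Lipschitz constant of $G$.

**Lemma 2.3.** *If $\|x-y\|\ge\rho>0$, then*
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\kappa(\rho)\|x-y\|^2. \tag{2.4}$$
*The operators $G$ and $I+\alpha G$, $\alpha>0$, are bijective, and (1.2) and (1.6) have unique solutions. With $r=\|z_\lambda-x^*\|$,*
$$\langle Gz_\lambda,z_\lambda-x^*\rangle\le0,\qquad \psi(r)r\le\langle Gx^*,x^*-z_\lambda\rangle\le\|Gx^*\|\operatorname{dist}(z_\lambda,F(\Gamma)). \tag{2.5}$$
*Moreover, $z_\lambda\to x^*$ as $\lambda\to\infty$.*

*Proof.* Fix $0<s\le\rho$. Divide the segment $[y,x]$ into $k=\lfloor\|x-y\|/s\rfloor\ge\|x-y\|/(2s)$ equal parts, each of length at least $s$. Applying (1.1) to each part and summing gives $\langle Gx-Gy,x-y\rangle\ge k\psi(s)\|x-y\|$. This proves (2.4).

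For any maximal monotone $C$, the sum $G+C$ is maximal monotone, and its inverse is bounded on bounded sets by (2.4). Hence it is surjective [14, Chapter II]. It is also strictly monotone. Taking for $C$ the operators $0$, $I/\alpha$, $\lambda B$ and the normal cone of $F(\Gamma)$ gives the existence and uniqueness statements.

The first inequality in (2.5) holds because $-Gz_\lambda/\lambda\in Bz_\lambda$ and $0\in Bx^*$. The second follows from the first and (1.1). The third follows from (1.2) with $p=P_{F(\Gamma)}z_\lambda$.

By (2.4) and the first inequality, $\{z_\lambda\}$ is bounded, so $Gz_\lambda/\lambda\to0$. The graph of $B$ is sequentially weak-strong closed. Hence all weak cluster points as $\lambda\to\infty$ lie in $F(\Gamma)$. Now (1.2) and (2.5) give $\psi(r)r\to0$. □

**Lemma 2.4.** *If $\tau$ is exponentially distributed with mean $\mu$, then for all $w\in Bz$ and $x\in H$,*
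$$\mathbb E\|T(\tau)x-z+\mu w\|^2\le\|x-z\|^2+\mu^2\|w\|^2.$$

*Proof.* The function $g(s)=\langle w,T(s)x-z\rangle$ is bounded, since $F(\Gamma)\ne\emptyset$. By Fubini's theorem,
$$\mathbb E\int_0^\tau g(s)\,ds=\int_0^\infty g(s)e^{-s/\mu}\,ds=\mu\,\mathbb Eg(\tau).$$
Put $t=\tau$ in (2.2), take expectations, and add $\mu^2\|w\|^2$. □

We now prepare the lower bounds. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Let $Q_i$ replace the coordinates $(a_0,a_i)$ of a vector $a$ by $(\min\{a_0,a_i\},\max\{a_0,a_i\})$. Put
$$Q^{(0)}=I,\qquad Q^{(i)}=Q_i\cdots Q_1,\qquad Q=Q^{(m)},$$
$$K=\{a:a_0\le a_j\text{ for all }j\},\qquad h=(0,1,\dots,m).$$

**Lemma 2.5.** *The mapping $Q$ is a nonexpansive retraction onto $K$. The vector $Qa$ is a rearrangement of $a$, and $(Qa)_0=\min_ja_j$. If $a_j\ge a_i$ for all $j>i$, then $Qa=Q^{(i)}a$.*

*Proof.* We have $Q_i=2P_i-I$, where $P_i$ projects onto the half-space $\{a_0\le a_i\}$. So $Q_i$ is nonexpansive and fixes $K$ pointwise. The zeroth coordinate of $Q^{(i)}a$ is $\min\{a_0,\dots,a_i\}$, and its coordinates beyond $i$ are those of $a$. All the assertions follow. □

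Call a nonexpansive mapping $W:\mathbb R^d\to\mathbb R^d$ a *chain* if $F(W)\ne\emptyset$ and there are $\eta>0$ and Lipschitzian mappings $g_i:\mathbb R^i\to\mathbb R^i$, $1\le i\le d$, such that
$$Wy=y+(g_i(y_1,\dots,y_i),0)\qquad\text{whenever } |y_j|\le\eta\text{ for all }j\ge i. \tag{2.6}$$
The next lemma says that a suitably embedded chain reveals only one new coordinate per round.

**Lemma 2.6.** *Let $H$ be separable and infinite-dimensional, let $W$ be a chain on $\mathbb R^d$, let $L,N\ge0$ be integers with $L+N<d$, and let $\varepsilon>0$.*

(a) *For every $N$-round method for single mappings, there is a linear isometry $J:\mathbb R^d\to H$ such that the output for $T=I+J(W-I)J^*$ satisfies, with probability at least $1-\varepsilon$,*
$$\|v-Jy\|\ge\Big(\sum_{j>L+N}y_j^2\Big)^{1/2}-\varepsilon\qquad\forall y\in\mathbb R^d. \tag{2.7}$$

(b) *Suppose that $W^2=W$ and $\ell>0$. For every $N$-round method for semigroups, there are a linear isometry $J:\mathbb R^d\to H$ and a nonexpansive semigroup $\Gamma$ satisfying (1.8) such that $P_{F(\Gamma)}0=JP_{F(W)}0$ and the output satisfies (2.7) with probability at least $1-\varepsilon$.*

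*In both parts, the restriction of $J$ to the first $L$ coordinates is independent of the method, of $\varepsilon$ and of $\ell$.*

*Proof.* We prove (b) first. By rescaling time we may take $\ell=1$.

*Step 1: suspension of $W$.* Let $X=L^2([0,1);\mathbb R^d)$, and identify $\mathbb R^d$ with the constant functions. Extend $\xi\in X$ to $(-\infty,1)$ by $\tilde\xi(s-1)=W\tilde\xi(s)$, and put $(S(t)\xi)(s)=\tilde\xi(s-t)$. This defines a semigroup. Its orbits are continuous because translation is continuous in $L^2_{\rm loc}$. Its common fixed points are the constants in $F(W)$.

Let $(U_0(t)\xi)(s)=\xi(s-t\bmod1)$. Since $W^2=W$,
$$(S(t)\xi)(s)=\begin{cases}W\big((U_0(t)\xi)(s)\big),&s<t,\\ (U_0(t)\xi)(s),&s\ge t.\end{cases}$$
Thus $S(t)$ is nonexpansive. Also $\int_1^2S(t)\xi\,dt$ is the constant $\int_0^1W\xi(s)\,ds$, which lies in the closed convex set $F(W)$.

*Step 2: embeddings.* Write $L^2[0,1)=\bigoplus_{n\ge0}Z_n$, where $Z_n$ is spanned by $\cos2\pi ns$ and $\sin2\pi ns$. Identify $H$ with an orthogonal sum of copies $Z_{i,n,l}$ of $Z_n$, for $1\le i\le d$, $n\ge0$ and $l\ge1$. Let $U(t)$ act on each copy as $U_0(t)$.

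Any choice of indices $l(i,n)$ gives isometries $J_i:L^2[0,1)\to H$ that carry $Z_n$ to $Z_{i,n,l(i,n)}$. Then $J\xi=\sum_iJ_i\xi_i$ is an isometry of $X$ into $H$, and $U(t)J=JU_0(t)$. Define
$$\begin{aligned}T(t)x&=JS(t)J^*x+U(t)(I-JJ^*)x\\&=U(t)x+J\big[\mathbf 1_{[0,t)}\cdot(W-I)\circ U_0(t)J^*x\big].\end{aligned} \tag{2.8}$$
This is the orthogonal sum of a copy of $S$ and a linear isometric group of period one. So it is a nonexpansive semigroup satisfying (1.8), and $P_{F(\Gamma)}0=JP_{F(W)}0$.

The *$i$th truncated answer* at $x$ is the continuous path obtained by replacing $W-I$ with $y\mapsto(g_i(y_1,\dots,y_i),0)$ in the last line of (2.8). It involves only $J_1,\dots,J_i$. By (2.6), it equals the true orbit whenever $\|J_j^*x\|_\infty\le\eta$ for all $j\ge i$.

*Step 3: choice of the indices.* Decrease $\eta$ so that $\eta\sqrt d\le\varepsilon$. Given $i$ and finitely many random vectors $x$ in $H$, we can choose $J_i$ so that
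$$\|J_i^*x\|_\infty\le\eta\ \text{ for all these }x,\text{ with probability at least }1-\varepsilon/d. \tag{2.9}$$
Indeed, their components in $Z_{i,n,l}$ tend to zero as $l\to\infty$, pointwise and hence in probability. Choose $l(i,n)$ so that these components have norm at most $2^{-n-2}\eta$ outside an event of probability at most $2^{-n-1}\varepsilon/d$. Since $\|\cdot\|_\infty\le\sqrt2\|\cdot\|_2$ on $Z_n$, summation over $n$ gives (2.9).

Put $l(i,n)=1$ for $i\le L$. Consider an auxiliary run of the method in which round $k$ receives the $(L+k)$th truncated answers. Regard the output as the point submitted in round $N+1$. The points of rounds $1,\dots,k$ depend only on the seed and on $J_1,\dots,J_{L+k-1}$. For $i=L+1,\dots,d$ in turn, we can therefore choose $J_i$ so that (2.9) holds for the points of rounds $1,\dots,\min\{i-L,N+1\}$.

With probability at least $1-\varepsilon$, all these events occur. Then each point $x$ of round $k$ has $\|J_j^*x\|_\infty\le\eta$ for every $j\ge L+k$. By induction on $k$, the auxiliary run coincides with the true run. In particular, $\|J_j^*v\|_2\le\eta$ for $j>L+N$. Since $\|v-Jy\|\ge\|J^*v-y\|$, we obtain (2.7).

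For (a), keep only the spaces with $n=0$, so that $X=\mathbb R^d$. Take $x+J(g_i(J_1^*x,\dots,J_i^*x),0)$ as the $i$th truncated answer. Step 3 then applies unchanged. □

## 3. Main Results

We begin with the error of (1.7). Under the hypothesis below, Lemma 2.3 shows that this process is well defined.

**Theorem 3.1.** *Let $\Gamma$ and $G$ be as in Section 1. Let $c>0$ and $\rho\ge0$ satisfy*
$$\langle Gx-Gy,x-y\rangle\ge c\|x-y\|^2\qquad\text{whenever }\|x-y\|\ge\rho. \tag{3.1}$$
*Then, for all $\lambda>0$ and $N\ge0$, the process (1.7) satisfies*
$$\mathbb E\|x_N-z_\lambda\|^2\le\rho^2+\frac{\|Gz_\lambda\|^2}{c^2(N+1)}. \tag{3.2}$$
*Consequently,*
$$\limsup_{\lambda\to\infty}\mathbb E\|x_N-x^*\|^2\le\rho^2+\frac{\|Gx^*\|^2}{c^2(N+1)}. \tag{3.3}$$
*Both estimates hold deterministically if $T(\tau_n)x$ is replaced by the mean $\int_0^\infty e^{-s}T(\lambda\alpha_ns)x\,ds$. If $T(\tau_n)$ is replaced by a nonexpansive retraction onto $F(\Gamma)$, then $\|x_N-x^*\|^2$ is at most the right side of (3.3).*

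*Proof.* Write $z=z_\lambda$ and
$$y_n=x_n-z+\alpha_n(Gx_n-Gz)=T(\tau_n)x_{n-1}-z-\alpha_nGz.$$
Apply Lemma 2.4 conditionally on $x_{n-1}$, with $w=-Gz/\lambda$ and $\mu=\lambda\alpha_n$. This gives
$$\mathbb E\|y_n\|^2\le\mathbb E\|x_{n-1}-z\|^2+\frac{\|Gz\|^2}{c^2n^2}. \tag{3.4}$$
Monotonicity gives $\|y_n\|\ge\|x_n-z\|$. If $\|x_n-z\|\ge\rho$, then (3.1) gives $\|y_n\|\ge(1+1/n)\|x_n-z\|$. In all cases, therefore,
$$\|y_n\|^2-\rho^2\ge(1+1/n)^2\big(\|x_n-z\|^2-\rho^2\big).$$
With $d_n=\mathbb E\|x_n-z\|^2-\rho^2$, it follows that
$$(n+1)^2d_n\le n^2d_{n-1}+\|Gz\|^2/c^2.$$
Since $Gx_0=0$, (3.1) gives $\|x_0-z\|\le\max\{\rho,\|Gz\|/c\}$. Hence $d_0\le\|Gz\|^2/c^2$. Summation proves (3.2), and (3.3) follows because $z_\lambda\to x^*$.

For the means, (3.4) follows from Jensen's inequality. For a nonexpansive retraction $P$ onto $F(\Gamma)$, (1.2) gives
$$\|Px-x^*-\alpha Gx^*\|^2\le\|x-x^*\|^2+\alpha^2\|Gx^*\|^2.$$
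This is (3.4) with $z=x^*$, and the same recursion applies. □

For strongly monotone $G$ we may take $\rho=0$. No method improves on the resulting bound, even by a constant factor.

**Theorem 3.2.** *Let $H$ be separable and infinite-dimensional. Let $c,M,\lambda>0$, $0<\varepsilon<1$, $N\ge0$ and $G=cI$. For every sufficiently small $\ell>0$ and every $N$-round method, there is a nonexpansive semigroup satisfying (1.8) and $\|Gz_\lambda\|\le\|Gx^*\|\le M$ for which, with probability at least $1-\varepsilon$,*
$$\min\{\|v-x^*\|,\|v-z_\lambda\|\}\ge(1-\varepsilon)\frac M{c\sqrt{N+1}}.$$
*For the estimate of $\|v-x^*\|$ alone, $\ell>0$ may be arbitrary.*

*Proof.* Put $R=M/c$. For later use we allow any integers $L\ge0$ and $m>L+N$; the present theorem needs only $L=0$. In $\mathbb R^{m+1}$ let
$$V_i=\operatorname{span}\{e_j-e_0:j\le i\},\qquad b=Re_0+\delta h,\qquad\delta>0.$$
Then $V_m$ consists of the vectors with coordinate sum zero. By Lemma 2.5,
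$$Wy=Q(b+y)-b$$
is a nonexpansive retraction of $V_m$ onto $(K-b)\cap V_m$. Identify $V_m$ with $\mathbb R^m$ by an orthonormal basis whose first $i$ vectors span $V_i$, for each $i$.

We check that $W$ is a chain with $\eta=\delta/(2\sqrt m)$. The hypothesis of (2.6) implies $\operatorname{dist}(y,V_{i-1})\le\delta/2$, so $|\langle y,e_j\rangle|\le\delta/2$ for $j\ge i$. Thus $a=b+y$ satisfies $a_j\ge a_i$ for $j>i$, and
$$Wy-y=Q^{(i)}a-a\in V_i.$$
Every vector orthogonal to $V_i$ has equal coordinates in positions $0,\dots,i$. Adding such a vector to $a$ does not change $Q^{(i)}a-a$. This expression is therefore a Lipschitzian function of $P_{V_i}y$, as (2.6) requires.

The set $K$ is invariant under adding multiples of $\mathbf 1=(1,\dots,1)$. Hence $y^\delta:=P_Kb-b$ lies in $V_m$ and equals $P_{F(W)}0$. As $\delta\to0$,
$$y^\delta\to y^0=P_K(Re_0)-Re_0=R\Big(\frac{\mathbf 1}{m+1}-e_0\Big).$$
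The last equality holds because $e_0-\mathbf 1/(m+1)=\sum_j(e_0-e_j)/(m+1)$ is an outer normal to $K$ at every multiple of $\mathbf 1$. The point of the affine hull of $e_0,\dots,e_k$ nearest to $\mathbf 1/(m+1)$ is their centroid. So
$$\operatorname{dist}(y^0,V_k)^2=R^2\Big(\frac1{k+1}-\frac1{m+1}\Big),\qquad 0\le k\le m. \tag{3.5}$$
Taking $k=0$ shows that $\|y^\delta\|<R$ for small $\delta$.

Apply Lemma 2.6(b) with a tolerance $\varepsilon'>0$. Then $x^*=Jy^\delta$ and, with probability at least $1-\varepsilon'$,
$$\|v-x^*\|\ge\operatorname{dist}(y^\delta,V_{L+N})-\varepsilon'. \tag{3.6}$$
The first inequality of (2.5) gives $\|z_\lambda\|\le\|x^*\|<R$. By (1.8) and (2.1), $\operatorname{dist}(z_\lambda,F(\Gamma))\le2\ell cR/\lambda$. The rest of (2.5) now yields
$$\|z_\lambda-x^*\|^2\le2c\ell R^2/\lambda. \tag{3.7}$$
Take $L=0$, then $m$ large, and then $\delta,\varepsilon',\ell$ small. The theorem follows from (3.5)–(3.7). Smallness of $\ell$ was used only in (3.7). □

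**Corollary 3.3.** *Let $H$ be separable and infinite-dimensional, and let $G$ range over the Lipschitzian $c$-strongly monotone operators. The minimax error of $N$-round methods equals*
$$\frac M{c\sqrt{N+1}}$$
*in each of the following problems:*

(i) *finding $z_\lambda$, for fixed $\lambda>0$, over all nonexpansive semigroups with a common fixed point and $\|Gz_\lambda\|\le M$;*

(ii) *finding $x^*$ over all nonexpansive semigroups satisfying (1.8), for fixed $\ell$, and $\|Gx^*\|\le M$;*

(iii) *finding $x^*$ over all nonexpansive mappings with $T^2=T$ and $\|Gx^*\|\le M$.*

*In* (i) *the value is attained by the sampling method (1.7).*

*Proof.* The upper bounds come from Theorem 3.1. The mean in (1.8) and the mapping in (iii) are nonexpansive retractions onto the respective fixed point sets, and the last part of that proof uses nothing else.

Theorem 3.2 gives the lower bounds in (i) and (ii). For (iii), use part (a) of Lemma 2.6 in its proof. The mapping $T$ is then the orthogonal sum of $W$ and an identity. So $T^2=T$ and $P_{F(T)}0=Jy^\delta$, and (3.6) holds as before. □

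In the critical case $\gamma=\bar\gamma$, the operator $G$ need not be strongly monotone. The following theorem gives the optimal order for an arbitrary modulus. Boundedness of $\psi(s)/s$ is necessary for a Lipschitzian $G$ satisfying (1.1) to exist.

**Theorem 3.4.** *Let $\psi$ be strictly increasing, with $\psi(0)=0$ and $\psi(s)/s$ bounded. Let $M,\lambda,\rho>0$ and $N\ge0$.*

(a) *Suppose that $\rho\kappa(\rho)\ge M/\sqrt{N+1}$. If $G$ is Lipschitzian and satisfies (1.1), and $\|Gz_\lambda\|\le M$, then (1.7) with $c=\kappa(\rho)/2$ gives $\mathbb E\|x_N-z_\lambda\|^2\le5\rho^2$.*

(b) *Suppose that $\rho\kappa(\rho)\le M/\sqrt{N+1}$ and that $H$ is separable and infinite-dimensional. There is a Lipschitzian $G$ satisfying (1.1) with the following property. For every $N$-round method and $\varepsilon>0$, some nonexpansive semigroup has $\|Gz_\lambda\|\le\|Gx^*\|\le M$ and, with probability at least $1-\varepsilon$,*
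$$\min\{\|v-x^*\|,\|v-z_\lambda\|\}\ge\rho/5.$$

*Thus, on such a space, the minimax error for $z_\lambda$ is within absolute constant factors of $\inf\{\rho>0:\rho\kappa(\rho)\ge M/\sqrt{N+1}\}$.*

*Proof.* Part (a) follows from (2.4) and (3.2).

For (b), use the construction of Theorem 3.2 with
$$R=\rho\sqrt{N+1},\qquad c=M/R\ge\kappa(\rho),\qquad L+1=16(N+1).$$
By (3.5), we can fix $m$ large and then $\delta$ small so that
$$\|y^\delta\|<R,\qquad\operatorname{dist}(y^\delta,V_L)<\rho/4,\qquad\operatorname{dist}(y^\delta,V_{L+N})>\rho/5.$$
The point $JP_{V_L}y^\delta$ does not depend on the method. Let $D$ be the closed ball of radius $\rho/4$ about it, and put
$$G=cI+2\Lambda(I-P_D),\qquad\Lambda=\sup_{s>0}\psi(s)/s.$$
Let $r=\|x-y\|$. If $r\le\rho$, then (1.1) holds because $c\ge\kappa(\rho)$ and $I-P_D$ is monotone. If $r>\rho$, it holds because
$$\langle(I-P_D)x-(I-P_D)y,x-y\rangle\ge r^2-\rho r/2\ge r^2/2.$$

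Apply Lemma 2.6(b) to the method run with this $G$. For small $\ell$, (3.7) shows that the points $x^*$ and $z_\lambda$ associated with $cI$ both lie in $D$. There $G=cI$, so by uniqueness they are also the points associated with $G$. Now (3.6) and (3.7), with $\varepsilon'$ and $\ell$ small, prove (b). The last assertion follows because $\rho\kappa(\rho)$ is increasing. □

Next we show that the random times in (1.7) cannot be replaced by deterministic ones, however adaptively these are chosen.

**Theorem 3.5.** *Let $H$ be separable and infinite-dimensional. Let $c,M,\lambda>0$, $0<\varepsilon<1$ and $G=cI$. For every deterministic sampling method with $N$ rounds, there is a semigroup of affine isometries satisfying (1.5) such that $\|Gz_\lambda\|\le\|Gx^*\|\le M$ and*
$$\min\{\|v-x^*\|,\|v-z_\lambda\|\}\ge(1-\varepsilon)M/c.$$

*Proof.* After a dilation and a change of $\lambda$, we may assume $c=M=1$. Let $\sigma$ be a finite measure on $(0,\infty)$ with bounded support. On the real Hilbert space $X_\sigma=L^2(\sigma;\mathbb C)\oplus\mathbb R^{N+1}$ define
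$$b_t(\xi)=1-e^{it\xi},\qquad S_\sigma(t)(g,y)=(e^{it\xi}g+b_t,y).$$
This semigroup satisfies (1.5), and its common fixed points are the pairs $(1,y)$. For real coefficients $a_s$,
$$S_\sigma(t)\Big(\sum_sa_sb_s,y\Big)=\Big(b_t+\sum_sa_s(b_{s+t}-b_t),y\Big). \tag{3.8}$$
With $k_\sigma(t)=\int(1-\cos t\xi)\,d\sigma(\xi)$, we also have
$$\langle b_s,b_t\rangle=k_\sigma(s)+k_\sigma(t)-k_\sigma(|s-t|). \tag{3.9}$$

Start with $d\sigma_0=(\varepsilon/2)\,d\xi$ on $(0,1)$. While running the method, we build a linear isometry $J:Y\to H$. Here $Y\subset X_{\sigma_0}$ is spanned by finitely many $b_s$ and some coordinate vectors of $\mathbb R^{N+1}$, and initially $Y=\{0\}$.

If a submitted point or the output is outside $JY$, add an unused coordinate vector to $Y$. Map it to the normalized component of that point orthogonal to $JY$. To answer $(t,J\zeta)$, add to $Y$ the vectors $b_t$ and $b_{s+t}$ needed in (3.8), extend $J$ isometrically, and return $JS_{\sigma_0}(t)\zeta$.

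At the end, let $\Sigma$ be the finite set of all indices $s$ used, together with $0$. Then $v=J(\sum_{s\in\Sigma}a_sb_s,y)$ for some fixed $a_s$ and $y$. Let $\Delta$ be the set of positive differences of elements of $\Sigma$.

By Dirichlet's approximation theorem there are $\xi_n\to\infty$ with $e^{is\xi_n}\to1$ for all $s\in\Sigma$. The functions $1-\cos t\xi$, $t\in\Delta$, are linearly independent on $(0,1)$. Hence their span contains a unique $q_n$ with
$$\int_0^1(1-\cos t\xi)q_n(\xi)\,d\xi=-(1-\varepsilon)(1-\cos t\xi_n)\qquad\forall t\in\Delta,$$
and $q_n\to0$ uniformly. For large $n$,
$$\sigma_n=(\varepsilon/2+q_n)\mathbf 1_{(0,1)}\,d\xi+(1-\varepsilon)\delta_{\xi_n}$$
is a positive measure of mass at most one, and $k_{\sigma_n}=k_{\sigma_0}$ on $\Delta$.

By (3.9), we can identify $Y$ isometrically with the corresponding subspace of $X_{\sigma_n}$. Extend $J$ to an isometry of $X_{\sigma_n}$ onto $H$. By (3.8), the semigroup $JS_{\sigma_n}(t)J^{-1}$ gives exactly the answers already returned, so its output is $v$. For this semigroup,
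$$x^*=J(1,0),\qquad z_\lambda=J\Big(\frac{-i\lambda\xi}{1-i\lambda\xi},0\Big),\qquad\|z_\lambda\|\le\|x^*\|\le1.$$
At the atom $\xi_n$, the values of both displayed functions tend to $1$, while $\sum_sa_sb_s(\xi_n)\to0$. Both errors therefore have lower limit at least $\sqrt{1-\varepsilon}>1-\varepsilon$. □

*Remark 3.6.* These results compare the information used by the two processes of [1]. Consider problem (i) of Corollary 3.3. Deterministic single values, as in (1.4), have minimax error $M/c$, which is already achieved by $x_0$. Integrals of orbits, as in (1.3) but with exponential weights, reduce the error to $M/(c\sqrt{N+1})$. Single values at random times do exactly as well as integrals, or any other use of whole orbits.

Finally, we consider one nonexpansive mapping and $Gx=x-u$. We replace the condition $T^2=T$ by an error bound
$$\operatorname{dist}(x,F(T))\le\omega(\|x-Tx\|)\qquad\forall x\in H. \tag{3.10}$$

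**Theorem 3.7.** *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)\ge2t$. For $R>0$ and $N\ge1$ put*
$$\Omega_N=R\min\{R,\omega(R/N)\}.$$
*Consider nonexpansive mappings $T:H\to H$ satisfying (3.10) and $\operatorname{dist}(u,F(T))\le R$, and let $x^*=P_{F(T)}u$.*

(a) *For each such $T$, the iteration (2.3) satisfies $\|x_N-x^*\|^2\le5\Omega_N$.*

(b) *If $H$ is separable and infinite-dimensional, there is $u\in H$ with the following property. For every $N$-round method and $\varepsilon>0$, some such $T$ gives $\|v-x^*\|^2\ge\Omega_N/36$ with probability at least $1-\varepsilon$.*

*Proof.* (a) By the projection inequality, (3.10) and Lemma 2.2,
$$\langle u-x^*,Tx_{n-1}-x^*\rangle\le R\operatorname{dist}(Tx_{n-1},F(T))\le R\operatorname{dist}(x_{n-1},F(T))\le R\,\omega(2R/n).$$
Concavity gives $n\omega(2R/n)\le2N\omega(R/N)$ for $1\le n\le N$. Squaring the identity $(n+1)(x_n-x^*)=u-x^*+n(Tx_{n-1}-x^*)$, we obtain
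$$(n+1)^2\|x_n-x^*\|^2\le n^2\|x_{n-1}-x^*\|^2+R^2+4NR\,\omega(R/N).$$
Summation yields
$$\|x_N-x^*\|^2\le\frac{R^2}{N+1}+4R\,\omega(R/N)\le5R\,\omega(R/N).$$
Also $\|x_N-x^*\|\le R$ by induction, which proves (a).

(b) Put $m=2N$ and $t_0=R/N$. Define $\theta\in(0,1]$ and $\beta$ by
$$\theta^{-2}=\min\Big\{m,\frac{\omega(t_0)}{2t_0}\Big\},\qquad\beta=\frac R{m\theta}.$$
Let $0<\delta\le\beta/(m+1)$. On $\mathbb R^{m+1}$ set
$$\Theta=\operatorname{diag}(\theta,1,\dots,1),\qquad a(x)=\Theta x+\delta h,\qquad D=\{x:a(x)\in[-\beta,\beta]^{m+1}\},$$
$$W_0x=x-\Theta(I-Q)a(x),\qquad W=W_0P_D.$$

*Nonexpansiveness.* Let $p=(I-Q)a(x)-(I-Q)a(x')$. Since $Q$ is nonexpansive, $\|p\|^2\le2\langle p,\Theta(x-x')\rangle$. Together with $\|\Theta p\|\le\|p\|$, this gives $\|x-x'-\Theta p\|\le\|x-x'\|$. So $W_0$ and $W$ are nonexpansive.

*Error bound.* Let $x\in D$, $a=a(x)$ and $\nu=a_0-\min_ja_j\in[0,2\beta]$. The zeroth coordinate of $a(W_0x)$ is $a_0-\theta^2\nu$, and its other coordinates are those of $Qa$. Hence $W_0D\subset D$, and
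$$F(W)=\{x\in D:a(x)\in K\}.$$
Moreover, $\|x-Wx\|\ge\theta\nu$ and $x-(\nu/\theta)e_0\in F(W)$. Since $2\beta/\theta=\theta^{-2}t_0$,
$$\operatorname{dist}(x,F(W))\le\theta^{-2}\min\{\|x-Wx\|,t_0\}\qquad\forall x\in D.$$
For arbitrary $x$, put $r=\|x-Wx\|$. Apply the last estimate at $Wx\in D$, whose residual is at most $r$. By the assumptions on $\omega$,
$$\operatorname{dist}(x,F(W))\le r+\frac{\omega(t_0)}{2t_0}\min\{r,t_0\}\le\omega(r).$$

*Chain property.* Suppose that $0\le i\le m$ and $|x_j|\le\delta/2$ for $j\ge i$. The projection $P_D$ acts coordinatewise and leaves these coordinates unchanged. The vector $a=a(P_Dx)$ has $a_j\ge a_i$ for $j>i$. By Lemma 2.5, $Wx-x$ is supported on the coordinates $0,\dots,i$ and is given by a Lipschitzian function of them. So $W$ is a chain on $\mathbb R^{m+1}$.

*The selected point.* For $\delta=0$, the projection of $Re_0$ onto $\{x:a(x)\in K\}$ is
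$$y^0=(s/\theta,s,\dots,s),\qquad s=\frac{R\theta}{1+m\theta^2}.$$
Indeed, all the constraints are active at $y^0$, and $Re_0-y^0=s\sum_{j\ge1}(\theta e_0-e_j)$ is an outer normal. Since $0<s<\beta$, this point is interior to $D$. Changing $\delta$ translates both sets by $-\delta h$. Hence $y^\delta:=P_{F(W)}(Re_0)\to y^0$ as $\delta\to0$.

As $m\theta^2\ge1$, we have $s\ge R/(2m\theta)$. The last $N$ coordinates of $y^0$ therefore have squared norm
$$Ns^2\ge\frac{R^2}{16N\theta^2}=\min\Big\{\frac{R^2}8,\frac{R\,\omega(t_0)}{32}\Big\}\ge\frac{\Omega_N}{32}.$$
Apply Lemma 2.6(a) with $d=m+1$ and $L=1$. The point $u=RJe_0$ is independent of the method. The resulting $T$ is the orthogonal sum of $W$ and an identity, so it satisfies (3.10), and $x^*=Jy^\delta$. Since $0\in F(T)$, we have $\operatorname{dist}(u,F(T))\le R$. Taking $\delta$ and the tolerance in (2.7) small proves (b). □

*Example 3.8.* Let $H$ be separable and infinite-dimensional. If $\gamma=\bar\gamma=1$ and $\phi(r)=\min\{r^p,r\}$ with $p\ge1$, Theorem 3.4 gives the optimal order $N^{-1/(2p)}$ for $z_\lambda$. If $\omega(t)=t^q+2t$ with $0<q\le1$, Theorem 3.7 gives the optimal order $N^{-q/2}$ for $P_{F(T)}u$.

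*Remark 3.9.* (1) Theorem 3.7(a) is a short consequence of [8], and related upper estimates appear in [13]. The contribution here is the matching lower bound for all methods. Under a linear error bound, Lemma 2.2 shows that periodically restarting (2.3) approaches $F(T)$ geometrically. By Theorem 3.7(b), no method approaches the selected point at a uniform rate better than $N^{-1/2}$.

(2) Estimate (3.2) is uniform in the semigroup. Without a condition such as (1.8), the size of $\lambda$ needed in (3.3) depends on the semigroup. The absolute constants in Theorems 3.4 and 3.7 are not claimed to be sharp, and no lower bound is claimed in a fixed finite dimension.
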